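# Limit Values of the Fischer–Burmeister Smoothing of a Bilevel Problem with a Convex Quadratic Follower: An Exact Convergence Criterion and Its Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bilevel problem is often solved by replacing the follower with its Karush–Kuhn–Tucker (KKT) conditions and smoothing them with the perturbed Fischer–Burmeister function. In this paper, we determine which optimal values this procedure can converge to when the follower's response need not be unique. The follower minimizes a convex quadratic function under linear inequalities that define a full-dimensional polytope in the joint variables, and the leader's objective is Lipschitz. As redundant inequalities are added, the limit of the smoothed optimal values ranges over an interval. Its left endpoint is the optimistic value, and its right endpoint is a max–min value over continuous selections. Hence the smoothed values converge to the optimistic value for every description of the polytope if and only if each of these selections passes through a solution. The error is then $O(\sqrt\varepsilon)$ in the smoothing parameter $\varepsilon$. We prove that this property is undecidable, even for two leader variables, a linear follower with six variables, and a fixed convex leader's objective. For one leader variable and rational semialgebraic data, it is decidable.

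**Keywords:** bilevel optimization; Fischer–Burmeister function; redundant constraints; continuous selection; stability; undecidability

**MSC:** 90C33; 90C31; 91A65; 03D35

## 1. Introduction

We study the optimistic bilevel problem

$$\min_{v,w}\ f_u(v,w)\quad\text{s.t.}\quad w\in S(v)=\operatorname*{argmin}_{w'}\{f_l(v,w'):g_l(v,w')\le0\},\tag{1}$$

where $v\in\mathbb R^{n_1}$, $w\in\mathbb R^{n_2}$, and

$$f_l(v,w)=q(w)+v^TCw,\qquad q(w)=\tfrac12w^TQw+c^Tw,\qquad g_l(v,w)=Av+Bw-b.\tag{2}$$

The matrix $Q$ is positive semidefinite and may be zero. The set $P=\{(v,w):g_l(v,w)\le0\}$ is a polytope with nonempty interior, and $f_u$ is Lipschitz on $P$. Linear constraints on $v$ alone are written as rows of $g_l$. Other upper-level constraints are treated in Corollary 1.

Problems of this form include linear bilevel programs, price setting problems, and Stackelberg games in mixed strategies; see [1]. In pricing and in games, the leader often chooses $v$ so as to make the follower indifferent. We therefore do not assume that $S(v)$ is a single point.

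A standard approach replaces the follower with its KKT conditions and smooths the complementarity conditions with the following function [2].

**Definition 1.** *For $\varepsilon>0$, the perturbed Fischer–Burmeister function is $\psi(e,d,\varepsilon)=\sqrt{e^2+d^2+\varepsilon}-e-d$.*

It vanishes exactly when $e>0$, $d>0$, and $ed=\varepsilon/2$. The resulting smoothed problem is

$$\begin{array}{ll}\min_{v,w,\lambda}&f_u(v,w)\\ \text{s.t.}&\nabla_wf_l(v,w)+B^T\lambda=0,\\ &\psi(\lambda_j,-g_{l_j}(v,w),\varepsilon)=0,\quad j=1,\dots,m.\end{array}\tag{3}$$

Elsobky and Ashry [3] solve problems of type (3), with $\varepsilon=10^{-3}$, by an active-set trust-region algorithm. Their convergence theory concerns the smoothed problem. It leaves open the question on which the approach rests: does (3) approach (1) as $\varepsilon\to0$?

Earlier positive answers use uniqueness or nondegeneracy. Facchinei, Jiang, and Qi [4] treat a strongly monotone lower level. Fukushima and Pang [5] and Bouza and Still [6] assume linear independence for the complementarity system, and a rate $O(\sqrt\varepsilon)$ is obtained in [6]. For the equivalent barrier formulation, Jiang et al. [7] give a uniform error bound for a strongly convex follower. For a linear follower, their bound holds at points where the response is unique. Related recent methods appear in [8,9].

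Without uniqueness, limits of regularized problems need not be optimistic solutions [10,11], and one remedy is to change the formulation [12]. For bimatrix games, von Stengel and Zamir [13] showed that the leader's equilibrium payoffs fill the interval between the optimistic value $\theta_o$ and the pessimistic value $\theta_p$. We know of no earlier result that identifies which values the smoothing can produce.

Problem (1) depends only on the polytope $P$, but (3) also depends on the list $D$ of inequalities that describes $P$. Let $\theta_D(\varepsilon)$ be the infimum in (3). In Section 2, we define a number $\theta_s\in[\theta_o,\theta_p]$ by a max–min formula over continuous selections. Our results are as follows.

- For every description, $\theta_o-K\sqrt\varepsilon\le\theta_D(\varepsilon)\le\theta_s+K\sqrt\varepsilon$ (Theorem 1). Neither uniqueness of the response nor any constraint qualification at a solution is assumed.
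- As redundant inequalities are added, the limit of $\theta_D(\varepsilon)$ ranges over an interval with endpoints $\theta_o$ and $\theta_s$. Thus $\theta_s=\theta_o$ is necessary and sufficient for convergence to $\theta_o$ under every description (Theorem 2).
- No algorithm decides whether $\theta_s=\theta_o$, even for $n_1=2$, $n_2=6$, and a linear follower (Theorem 3). Every sufficient condition that can be confirmed by a finite computation therefore misses some convergent problems (Corollary 3). For $n_1=1$ and rational semialgebraic data, the question is decidable (Theorem 4).

These results concern global optimal values, and not the iterates of a particular solver. For one given description with rational semialgebraic data, convergence can be decided by quantifier elimination. The undecidable property is convergence regardless of the description.

Several ideas come from earlier work. Deza et al. [14] used redundant inequalities to bend the central path of a linear program. Franek and Krčál [15] reduced the robust solvability of equations to extension problems and obtained undecidability from [16]. Our Lemma 5 adapts Minty's parametrization [17].

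We write $x=(v,w)$ and use the Euclidean norm. The projection of $P$ to the $v$-space is $V$, the fiber over $v$ is $P(v)=\{w:(v,w)\in P\}$, and $R$ is the diameter of $P$. The feasible set of (1) is $G$. Thus $\theta_o=\min_Gf_u$ and $\theta_p=\inf_{v\in V}\max_{w\in S(v)}f_u(v,w)$. Constants $K,K_1,K_2,\dots$ may depend on the data and on $D$, but not on $\varepsilon$.

Section 2 introduces descriptions and selections. Section 3 contains the convergence and decidability analysis. Section 4 compares the values on test problems, and Section 5 concludes.

## 2. Descriptions and Continuous Selections

This section rewrites problem (3) in barrier form and defines $\theta_s$.

### 2.1. The Smoothed Follower

A *description* $D$ of $P$ is a finite list of affine functions $\ell_1,\dots,\ell_m$, positive on $\operatorname{int}P$, such that $P=\{x:\ell_j(x)\ge0\text{ for all }j\}$. Repetitions are allowed. It is used in (3) with $g_{l_j}=-\ell_j$. An *enlargement* of $D$ is obtained by appending finitely many affine functions that are positive on all of $P$. The appended inequalities are never active.

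For any list $D$ of $m$ affine functions that are positive on $\operatorname{int}P$, put $\beta_D=-\sum_j\log\ell_j$. For $x\in\operatorname{int}P$ and $x'\in P$,

$$\nabla\beta_D(x)^T(x'-x)=\sum_j\Big(1-\frac{\ell_j(x')}{\ell_j(x)}\Big)\le m.\tag{4}$$

The variable $v$ enters both the constraints and the objective of the follower, and it is useful to separate these roles. For $u\in\mathbb R^{n_1}$ and $\mu>0$, let

$$S(v,u)=\operatorname*{argmin}_{w\in P(v)}\{q(w)+u^TCw\},\qquad w_\mu(v,u)=\operatorname*{argmin}_w\{q(w)+u^TCw+\mu\beta_D(v,w)\}.$$

The first is defined for $v\in V$, and $S(v)=S(v,v)$. Since $P$ is bounded, $B$ has full column rank. Hence $w_\mu(v,u)$ is a single point for $v\in\operatorname{int}V$, and it is the smooth solution of

$$\nabla q(w)+C^Tu+\mu\nabla_w\beta_D(v,w)=0.\tag{5}$$

By (4) and (5), it minimizes $q(w)+u^TCw$ on $P(v)$ up to an error $m\mu$.

From now on, $\mu=\varepsilon/2$. Eliminating $\lambda_j=\mu/\ell_j$ shows that the feasible pairs $(v,w)$ of (3) form the set

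$$M_D(\varepsilon)=\{(v,w_\mu(v,v)):v\in\operatorname{int}V\}.$$

Thus $\theta_D(\varepsilon)=\inf_{M_D(\varepsilon)}f_u$.

### 2.2. The Selection Value

We will show that small changes of $v$ let the leader control the part $Cw$ of the smoothed response, while the barrier chooses the rest. Put $\Pi(v,w)=(v,Cw)$ and

$$\Gamma=\operatorname{cl}\{(v,Cw):v\in\operatorname{int}V,\ w\in S(v)\},$$

$$\Sigma(v,p)=\operatorname*{argmin}_w\{q(w):w\in P(v),\ Cw=p\},\qquad(v,p)\in\Pi(P).$$

The set $G$ is compact (Lemma 3), so $\Gamma\subset\Pi(G)$. On the slice $Cw=p$, the follower's objective equals $q(w)+v^Tp$. Therefore

$$\Sigma(v,p)=\{w\in S(v):Cw=p\}\qquad\text{for }(v,p)\in\Pi(G).\tag{6}$$

**Definition 2.** *A selection is a continuous map $\sigma:\Gamma\to\mathbb R^{n_2}$ with $\sigma(y)\in\Sigma(y)$ for all $y\in\Gamma$. It passes through the points of $G_\sigma=\{(v,\sigma(v,p)):(v,p)\in\Gamma\}$. The selection value is*

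$$\theta_s=\sup_\sigma\ \min_{x\in G_\sigma}f_u(x).\tag{7}$$

*Problem (1) is called stable if $\theta_s=\theta_o$.*

Selections exist by Lemma 2, and $\theta_s$ does not depend on $D$. Each $G_\sigma$ is a compact subset of $G$ that projects onto $V$, so $\theta_o\le\theta_s\le\theta_p$. If $C=0$, a selection is just a continuous map $v\mapsto\sigma(v)\in S(v)$ on $V$.

## 3. Convergence and Decidability Analysis

### 3.1. Standing Assumptions

The following assumptions hold throughout this section.

- **[SA1]** The function $f_l$ has the form (2), with $Q=E^TE$ for some matrix $E$.
- **[SA2]** The set $P$ is a polytope with nonempty interior, and $g_l$ is given by a description of $P$.
- **[SA3]** The function $f_u$ is Lipschitz on $P$, with constant $K_u$.

### 3.2. Main Lemmas

The first lemma is the weighted least squares bound of Dikin, Stewart, and Todd.

**Lemma 1** ([18,19])**.** *If $N$ has full column rank, there is a finite number $\chi(N)$ such that $\|(N^T\Omega N)^{-1}N^T\Omega\|\le\chi(N)$ for every positive definite diagonal matrix $\Omega$.*

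By continuity, the bound also holds for nonnegative diagonal $\Omega$ when $N^T\Omega N$ is nonsingular. Transposing it gives

$$\|\Omega Nd\|\le\chi(N)\,\|N^T\Omega Nd\|\qquad\text{for all }d.\tag{8}$$

Lipschitz results like (ii) and (iii) below are known for quadratic programs [20]. We give a proof because the constant must not depend on $u$.

**Lemma 2.** *There is a constant $K_1$ with the following properties.*

*(i) $\|\partial_vw_\mu(v,u)\|\le K_1$ for all $v\in\operatorname{int}V$, all $u$, and all $\mu>0$.*

*(ii) For every $u$, the map $S(\cdot,u)$ is $K_1$-Lipschitz on $V$ in the Hausdorff distance.*

*(iii) The map $\Sigma$ is $K_1$-Lipschitz on $\Pi(P)$ in the Hausdorff distance.*

*Moreover, a continuous map $\sigma$ with $\sigma(y)\in\Sigma(y)$, defined on a closed subset of $\Pi(P)$, extends to such a map on $\Pi(P)$.*

**Proof.** Put $\Omega=\mu\operatorname{diag}(\ell_j^{-2})$ and $H=Q+B^T\Omega B$. Differentiating (5) gives

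$$\partial_vw_\mu=-X,\qquad X=H^{-1}B^T\Omega A,\qquad\partial_uw_\mu=-H^{-1}C^T.\tag{9}$$

Lemma 1, applied to the matrix with row blocks $E$ and $B$, bounds $X$. This proves (i).

The sets in (ii) and (iii) have the form $\mathcal A(h)=\operatorname{argmin}\{\frac12w^TQw+e^Tw:Fw\le h\}$. Here $F$ is $B$, or has row blocks $B,C,-C$, and $h$ is affine in $v$ or in $(v,p)$. Take two such right-hand sides $h,h'$ and a point $w^*\in\mathcal A(h)$. For $\tau,\rho>0$ and any $\tilde h$, consider the minimizer of

$$\tfrac12w^TQw+e^Tw+\tfrac\tau2\|w-w^*\|^2+\rho\sum_j\max\{(Fw-\tilde h)_j,0\}^3.$$

Its derivative with respect to $\tilde h$ is $(Q+\tau I+F^T\Omega'F)^{-1}F^T\Omega'$ for a nonnegative diagonal $\Omega'$. By Lemma 1, this is bounded by a constant $\chi$ that depends only on $E$ and $F$.

Let $\rho\to\infty$ and then $\tau\to0$. At $\tilde h=h$, the minimizers tend to $w^*$. At $\tilde h=h'$, they accumulate in $\mathcal A(h')$. Hence $\operatorname{dist}(w^*,\mathcal A(h'))\le\chi\|h-h'\|$, which proves (ii) and (iii).

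The sets $\Sigma(y)$ are compact and convex, so by (iii) the projection of a point $a$ onto $\Sigma(y)$ is continuous in $(y,a)$. For the last claim, extend $\sigma$ by Tietze's theorem and project onto $\Sigma(y)$. $\square$

**Lemma 3.** *The set $G$ is a finite union of polytopes. There is a constant $K_2$ such that $\operatorname{dist}(x,G)\le K_2\sqrt\varepsilon$ for all $x\in M_D(\varepsilon)$.*

**Proof.** For $J\subset\{1,\dots,m\}$, consider the linear system in $(x,\lambda)$

$$\nabla_wf_l(x)+B^T\lambda=0,\quad\lambda\ge0,\quad\ell(x)\ge0,\quad\ell_j(x)=0\ (j\in J),\quad\lambda_j=0\ (j\notin J).$$

The KKT conditions characterize $S(v)$. So $G$ is the union of the projections $G_J$ of the solution sets of these systems, and each nonempty $G_J$ is a polytope.

A feasible point of (3) has $\min\{\ell_j,\lambda_j\}\le\sqrt\mu$ for all $j$. It therefore violates the system with $J=\{j:\ell_j\le\lambda_j\}$ by at most $\sqrt\mu$. The least violation of an inconsistent linear system is positive, so this system is consistent when $\mu$ is small. Hoffman's error bound [21] then gives the estimate. For the remaining $\mu$, it follows from the boundedness of $P$. $\square$

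**Lemma 4.** *As $\varepsilon\to0$, the sets $M_D(\varepsilon)$ converge in the Hausdorff distance to a compact set $L_D\subset G$. Hence $\theta_D(0+)=\lim_{\varepsilon\to0}\theta_D(\varepsilon)$ exists and equals $\min_{L_D}f_u$.*

**Proof.** For fixed $x$, the function $\varepsilon\mapsto\operatorname{dist}(x,M_D(\varepsilon))$ is bounded and semialgebraic, so it has a limit at $0$ [22]. The distance functions are 1-Lipschitz in $x$, so the convergence is uniform on $P$. By compactness, $M_D(\varepsilon)$ converges to the zero set $L_D$ of the limit function in $P$. Lemma 3 gives $L_D\subset G$. $\square$

### 3.3. Convergence When the Description Is Fixed

We now show that the smoothed feasible set always comes close to the whole of some selection.

Let $\beta_V$ be the logarithmic barrier of the $m_V$ facets of $V$. Fix $\Lambda\ge1+K_1\|C\|$. For $v\in\operatorname{int}V$, put

$$p_\mu(v)=Cw_\mu(v,v),\qquad T_\mu(v)=\Lambda v-p_\mu(v)+\mu\nabla\beta_V(v).$$

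**Lemma 5.** *The map $T_\mu$ is a diffeomorphism from $\operatorname{int}V$ onto $\mathbb R^{n_1}$. The map $J_\mu(z)=(v,p_\mu(v))$, where $v=T_\mu^{-1}(z)$, is Lipschitz with a constant independent of $\mu$.*

**Proof.** By (9), we have $-p_\mu'=CX+CH^{-1}C^T$. Hence

$$T_\mu'=\Lambda I+CX+\Theta,\qquad\Theta=CH^{-1}C^T+\mu\nabla^2\beta_V\succeq0.$$

It follows that $d^TT_\mu'd\ge\|d\|^2$. So $T_\mu$ is injective, its image is open, and $\|(T_\mu')^{-1}\|\le1$. As $v$ approaches $\partial V$, we have $\|\nabla\beta_V(v)\|\to\infty$, while the other terms of $T_\mu$ stay bounded. The image is therefore also closed, and it equals $\mathbb R^{n_1}$.

Let $d=(T_\mu')^{-1}\zeta$ with $\|\zeta\|=1$. Then $\|d\|\le1$ and $\|\Theta d\|\le2\Lambda$. To bound $p_\mu'd$, it remains to bound $CH^{-1}C^Td$.

Write $H=N^T\tilde\Omega N$, where $N$ has row blocks $E,B$ and $\tilde\Omega$ is positive diagonal. For each set $I$ of $n_2-1$ rows of $N$, define $a_I$ by letting $a_I^Ty$ be the determinant of these rows followed by $y^T$. The Cauchy–Binet formula gives

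$$(\det H)\,y^TH^{-1}y=\det(H+yy^T)-\det H=\sum_I\Big(\prod_{i\in I}\tilde\Omega_{ii}\Big)(a_I^Ty)^2.$$

Thus $H^{-1}$ is a positive combination of the fixed matrices $a_Ia_I^T$.

Consequently $\Theta=\hat N^T\hat\Omega\hat N$, where $\hat\Omega$ is positive diagonal and the rows of $\hat N$ are the vectors $Ca_I$ and the facet normals of $V$. The matrix $\hat N$ has full column rank and does not depend on $v$ or $\mu$. By (8), $\|\hat\Omega\hat Nd\|\le2\Lambda\chi(\hat N)$. The vector $CH^{-1}C^Td$ is the combination of the vectors $Ca_I$ whose coefficients are the corresponding entries of $\hat\Omega\hat Nd$. So it is uniformly bounded. $\square$

**Lemma 6.** *For $y=(v,p)\in\Gamma$, put $j_\mu(y)=J_\mu(\Lambda v-p)$. There is a constant $K_3$ such that $\|j_\mu(y)-y\|\le K_3\sqrt\mu$ for all $y\in\Gamma$.*

**Proof.** All the points involved are bounded, so we may assume that $\mu$ is small. Put $\delta=\sqrt{(m+m_V)\mu}$. We consider two cases.

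First, suppose that $\operatorname{dist}(v,\partial V)\ge2\delta$. Take $w\in S(v)$ with $Cw=p$, and write $j_\mu(y)=(v',p')$. By definition,

$$\Lambda(v'-v)=p'-p-\mu\nabla\beta_V(v').\tag{10}$$

Let $\tilde w=w_\mu(v,v')$. Both $w$ and $\tilde w$ belong to $P(v)$, and

$$q(\tilde w)+v'^TC\tilde w\le q(w)+v'^TCw+m\mu,\qquad q(w)+v^TCw\le q(\tilde w)+v^TC\tilde w.$$

Adding these gives $(v'-v)^T(C\tilde w-p)\le m\mu$. By Lemma 2(i), $\|p'-C\tilde w\|\le(\Lambda-1)\|v'-v\|$. Multiply (10) by $v'-v$ and use (4) for $\beta_V$. We obtain

$$\Lambda\|v'-v\|^2\le(\Lambda-1)\|v'-v\|^2+(m+m_V)\mu.$$

Hence $\|v'-v\|\le\delta$ and $\operatorname{dist}(v',\partial V)\ge\delta$. This gives $\mu\|\nabla\beta_V(v')\|\le\mu m_V/\delta\le\delta$, and (10) yields $\|p'-p\|\le(\Lambda+1)\delta$.

Second, let $y\in\Gamma$ be arbitrary. The set $\Gamma$ is the union of those polytopes $\Pi(G_J)$ that have a point over $\operatorname{int}V$. Fix one such point in each of them. Moving $y$ toward the fixed point of a polytope that contains it, we find $\tilde y\in\Gamma$ that falls under the first case and satisfies $\|\tilde y-y\|\le K\delta$. The estimate for $y$ now follows from Lemma 5. $\square$

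**Lemma 7.** *There is a constant $K_4$ such that, for every $\varepsilon>0$, some selection $\sigma$ satisfies $\operatorname{dist}(x,M_D(\varepsilon))\le K_4\sqrt\varepsilon$ for all $x\in G_\sigma$.*

**Proof.** For $y\in\Gamma$, write $j_\mu(y)=(v',p')$ and $w'=w_\mu(v',v')$. Let $\sigma(y)$ be the projection of $w'$ onto $\Sigma(y)$. This map is continuous, so it is a selection.

By Lemma 3, there is $(\hat v,\hat w)\in G$ within $K_2\sqrt\varepsilon$ of $(v',w')$. By (6), $\hat w\in\Sigma(\hat v,C\hat w)$. By Lemma 6, $(\hat v,C\hat w)$ is within $K\sqrt\varepsilon$ of $y$. Lemma 2(iii) then shows that $\|\sigma(y)-w'\|=O(\sqrt\varepsilon)$ uniformly in $y$. Since $(v',w')\in M_D(\varepsilon)$ and $\|v'-v\|\le K_3\sqrt\mu$, the claim follows. $\square$

### 3.4. Convergence When the Description Is Enlarged

We next prove a converse: redundant inequalities can drive the smoothed problem toward any selection. Fix a description $D_0$ with $m_0$ inequalities.

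**Lemma 8.** *Let either $\Phi(x)=v$ and $\mathcal N=\mathbb R^{n_2}$, or $\Phi=\Pi$ and $\mathcal N=\ker C$. Let $\kappa\ge0$, and let $\xi:\Phi(P)\to\mathbb R^{n_2}$ be continuous. Then there is a finite list $D'$ of affine functions, positive on $P$, such that*

$$\big|\big(\nabla_w\beta_{D'}(x)-\kappa w-\xi(\Phi(x))\big)^Td\big|\le\|d\|\qquad\text{for all }x\in P,\ d\in\mathcal N.$$

**Proof.** Identify vector fields on $P$ that have the same projection onto $\mathcal N$. Let $\mathcal F$ be the uniform closure of the set of all fields $\nabla_w\beta_{D'}$. Lists can be concatenated, so $\mathcal F$ is closed under addition.

Take $k$ copies of the functions $1\pm w_i\sqrt{\kappa/(2k)}$ for $i=1,\dots,n_2$. They are positive on $P$ for large $k$. The $i$th component of their field is $\kappa w_i/(1-\kappa w_i^2/(2k))$. Letting $k\to\infty$ shows that $\kappa w\in\mathcal F$.

Next, let $a\in\mathbb R^{n_2}$ be arbitrary, and let $h$ be so small that $1-h^T\Phi(x)>0$ on $P$. Take $k$ copies of $1-h^T\Phi(x)-a^Tw/k$. Since $\Phi(0,d)=0$ for $d\in\mathcal N$, their field is $a/(1-h^T\Phi(x)-a^Tw/k)$. Hence $a/(1-h^T\Phi(x))\in\mathcal F$. As $a$ is arbitrary, $\mathcal F$ contains the closed linear span of these fields.

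The closed span of the functions $z\mapsto1/(1-h^Tz)$ on $\Phi(P)$ contains their derivatives with respect to $h$ at $h=0$. It thus contains all monomials and, by the Weierstrass theorem, all continuous functions. Therefore $\xi\circ\Phi\in\mathcal F$. $\square$

**Lemma 9.** *Let $\sigma$ be a selection, extended to $\Pi(P)$ by Lemma 2. For every $\eta>0$, there is an enlargement $D$ of $D_0$ such that every $x=(v,w)\in L_D$ satisfies*

$$\|w-\sigma(\Pi(x))\|\le\eta,\qquad\operatorname{dist}(\Pi(x),\Gamma)\le\eta.$$

**Proof.** We append two lists. The first forces $w$ to follow $\sigma$. The second keeps $\Pi(x)$ near $\Gamma$, which is not automatic near $\partial V$.

Let $D_1$ be given by Lemma 8 with $\Phi=\Pi$, $\kappa=(m_0+2R)/\eta^2$, and $\xi=-\kappa\sigma$. Let $m_1$ be its length, and put $\bar m=m_0+m_1+R$. Choose a closed ball in $\operatorname{int}V$ with center $v_0$ and radius $r_0$, and put $\kappa'=2\bar m/(\eta r_0)$. Lemma 8, with $\Phi(x)=v$ and no term in $w$, gives a list $D_2$ such that

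$$\nabla_w\beta_{D_2}(x)=\kappa'C^T(v_0-v)+e(x),\qquad\|e(x)\|\le1.$$

Let $D$ consist of $D_0$, $D_1$, and $D_2$.

Take $(v,w)\in M_D(\varepsilon)$, with $\varepsilon$ so small that $t=\mu\kappa'<1$. Put $p=Cw$ and $u=(1-t)v+tv_0$. Equation (5) becomes

$$\nabla q(w)+C^Tu+\mu\big(\nabla_w\beta_{D_0}+\nabla_w\beta_{D_1}+e\big)=0.\tag{11}$$

Let $d=\sigma(v,p)-w$. Then $Cd=0$, and $\nabla q(w)^Td\le q(\sigma(v,p))-q(w)\le0$ by the definition of $\Sigma$. Multiply (11) by $d$, and use (4) for $D_0$ and Lemma 8 for $D_1$. This gives

$$0\le m_0-\kappa\|d\|^2+2\|d\|.$$

Since $\|d\|\le R$, we conclude that $\|d\|\le\eta$.

For the second estimate, we use the argument of Brøndsted and Rockafellar [23]. By (11) and (4), the point $w$ minimizes $q(w')+u^TCw'$ on $P(v)$ up to an error $\mu\bar m$. Put $\rho=2\mu\bar m/\eta^2$, and let $\bar w$ minimize

$$q(w')+u^TCw'+\tfrac\rho2\|Cw'-p\|^2\qquad\text{over }w'\in P(v).$$

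Comparison with $w$ gives $\|C\bar w-p\|\le\eta$. The optimality condition shows that $\bar w\in S(v,u')$, where $u'=u+\rho(C\bar w-p)$.

We have $\|u'-u\|\le\rho\eta=tr_0$. So $u'=(1-t)v+tv_1$ for some $v_1$ in the chosen ball. Hence $u'\in\operatorname{int}V$ and $\|u'-v\|\le tR$. By Lemma 2(ii), there is $\hat w\in S(u',u')$ with $\|\hat w-\bar w\|\le K_1tR$. The point $(u',C\hat w)$ belongs to $\Gamma$, so

$$\operatorname{dist}((v,p),\Gamma)\le\eta+(1+K_1\|C\|)\,tR.$$

Letting $\varepsilon\to0$ completes the proof. $\square$

**Lemma 10.** *For every $\eta>0$, there is an enlargement $D$ of $D_0$ such that $\theta_D(\varepsilon)\le\theta_o+K_u\eta$ for all $\varepsilon>0$.*

**Proof.** Let $(v^*,w^*)$ solve (1). Append the list given by Lemma 8 with $\Phi(x)=v$, $\kappa=(m_0+R)/\eta^2$, and $\xi=-\kappa w^*$.

Fix $\mu$, and choose $v_k\in\operatorname{int}V$ with $v_k\to v^*$. We may assume that $w_k=w_\mu(v_k,v_k)$ converges to some $\hat w$. By Lemma 2(ii), there are $w_k'\in S(v_k,v^*)$ with $w_k'\to w^*$. Put $d_k=w_k'-w_k$. Convexity gives $(\nabla q(w_k)+C^Tv^*)^Td_k\le0$. Multiplying (5) by $d_k$, we obtain

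$$0\le(v_k-v^*)^TCd_k+\mu\big(m_0+\kappa(w_k-w^*)^Td_k+R\big).$$

In the limit, $\|\hat w-w^*\|\le\eta$. Since $(v^*,\hat w)$ lies in the closure of $M_D(\varepsilon)$, the claim follows. $\square$

**Lemma 11.** *The numbers $\theta_D(0+)$, where $D$ ranges over the enlargements of $D_0$, form an interval.*

**Proof.** Given $D$ and $t\in[0,1]$, let $D^t$ be obtained by replacing each appended function $\ell$ with $1-t+t\ell$. Then $D^1=D$, and $D^0$ has the same barrier as $D_0$. Let $\beta^t$ be the barrier of the appended functions. Its gradient is uniformly continuous in $(t,x)\in[0,1]\times P$.

The functions in $D_0$ are bounded on $P$, and the corresponding matrix $B$ has full column rank. So $\nabla^2_{ww}\beta_{D_0}\succeq\alpha I$ for some $\alpha>0$. The left side of (5) is therefore strongly monotone in $w$ with modulus $\mu\alpha$. It follows that the smoothed responses for $D^t$ and $D^{t'}$ differ by at most

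$$\alpha^{-1}\max_P\|\nabla_w\beta^t-\nabla_w\beta^{t'}\|,$$

uniformly in $v$ and $\mu$. Hence $t\mapsto\theta_{D^t}(0+)$ is continuous, and it joins $\theta_{D_0}(0+)$ to $\theta_D(0+)$. $\square$

### 3.5. Main Results for Convergence

**Theorem 1.** *Let SA1–SA3 hold. For every description $D$, there is a constant $K$ such that*

$$\theta_o-K\sqrt\varepsilon\le\theta_D(\varepsilon)\le\theta_s+K\sqrt\varepsilon\qquad\text{for all }\varepsilon>0.$$

**Proof.** The lower bound follows from Lemma 3. For the selection of Lemma 7, we have $\theta_D(\varepsilon)\le\min_{G_\sigma}f_u+K_uK_4\sqrt\varepsilon$. The upper bound now follows from (7). $\square$

**Theorem 2.** *Let SA1–SA3 hold, and let $D_0$ be any description. As $D$ ranges over the enlargements of $D_0$, the limits $\theta_D(0+)$ form an interval with infimum $\theta_o$ and supremum $\theta_s$. Moreover, the following statements are equivalent.*

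*(i) $\theta_D(0+)=\theta_o$ for every enlargement $D$ of $D_0$.*

*(ii) $\theta_D(\varepsilon)=\theta_o+O(\sqrt\varepsilon)$ for every description $D$.*

*(iii) Problem (1) is stable.*

*(iv) Every selection passes through a global solution of (1).*

**Proof.** By Theorem 1 and Lemma 11, the limits form an interval inside $[\theta_o,\theta_s]$. By Lemma 10, its infimum is $\theta_o$.

Fix a selection $\sigma$, and let $\eta\to0$ in Lemma 9. The extension of $\sigma$ is uniformly continuous, so the sets $L_D$ lie in arbitrarily small neighborhoods of $G_\sigma$. The supremum of the limits is therefore at least $\min_{G_\sigma}f_u$. Since $\sigma$ is arbitrary, it equals $\theta_s$.

This shows that (i) implies (iii). Theorem 1 shows that (iii) implies (ii), and (ii) implies (i). Each $G_\sigma$ is a compact subset of $G$, so (iii) and (iv) are equivalent. $\square$

In the stable case, suppose that (3) is solved to global accuracy $o(1)$ as $\varepsilon\to0$. By Lemma 3, every accumulation point of the computed pairs $(v,w)$ is then a global solution of (1).

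The criterion extends to upper-level constraints when they are handled by the quadratic penalty used in [3].

**Corollary 1.** *Let SA1–SA3 hold. Add to (1) the constraints $g_u(v,w)\le0$, with $g_u$ Lipschitz on $P$, and suppose that the resulting problem is feasible, with value $\theta^*$. Let $\theta_D^r$ be the smoothed value for the objective $f_u^r=f_u+\frac r2\|\max\{g_u,0\}\|^2$. Then $\lim_{r\to\infty}\theta_D^r(0+)=\theta^*$ for every description if and only if every selection passes through a global solution of the constrained problem.*

**Proof.** For a compact set $L\subset G$, the numbers $\min_Lf_u^r$ increase with $r$ to

$$\nu(L)=\min\{f_u(x):x\in L,\ g_u(x)\le0\}\in[\theta^*,\infty].$$

Applying Theorem 2 to $f_u^r$ and exchanging suprema, we get

$$\sup_D\nu(L_D)=\sup_r\sup_D\min_{L_D}f_u^r=\sup_r\sup_\sigma\min_{G_\sigma}f_u^r=\sup_\sigma\nu(G_\sigma).$$

The two sides equal $\theta^*$ exactly under the two stated conditions. $\square$

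In two common situations, the criterion takes a form that involves no selections.

**Corollary 2.** *Let SA1–SA3 hold.*

*(i) Suppose that (1) has finitely many global solutions, as it does when $f_u$ is strictly convex. Then it is stable if and only if some solution $x^*=(v^*,w^*)$ satisfies $\Pi(x^*)\in\Gamma$ and $\{w\in S(v^*):Cw=Cw^*\}=\{w^*\}$. The first condition is automatic if $v^*\in\operatorname{int}V$ or $C=0$.*

*(ii) If $f_u$ is quasiconcave in $w$, then $\theta_s=\min_{(v,p)\in\Gamma}\max_{w\in\Sigma(v,p)}f_u(v,w)$.*

**Proof.** (i) A strictly convex function has finitely many global minimizers on a finite union of polytopes. If $x^*$ has the two properties, every selection passes through it. Suppose that no solution has both. Then $\Sigma(y)$ is infinite at each of the finitely many points $y\in\Gamma$ that are images of solutions. At each of them, choose a value $\sigma(y)\in\Sigma(y)$ that does not give a solution, and extend by Lemma 2. The resulting selection avoids all solutions.

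(ii) The inequality $\le$ is clear. Let $t$ be smaller than the right side. For each $y\in\Gamma$, Lemma 2 gives a selection with $f_u>t$ near $y$. Combine finitely many of these by a partition of unity, as in Michael's selection theorem [24]. The sets $\{w\in\Sigma(v,p):f_u(v,w)>t\}$ are convex, so the result is a selection with $f_u>t$ everywhere. $\square$

### 3.6. Main Results for Decidability

We now show that, in general, the criterion of Theorem 2 cannot be replaced by a finite test.

By the Novikov–Boone theorem [25], there is a finitely presented group $\mathcal G$ for which no algorithm decides whether a given word $\omega$ in the generators and their inverses equals $1$. We fix such a group. Given loops with a common base point, one for each generator, let $\gamma_\omega$ be their concatenation according to $\omega$.

**Lemma 12.** *There are rational polytopes $W,Z\subset\mathbb R^6$, a compact set $U\subset(\operatorname{int}W)\setminus Z$, and rational polygonal loops in $U$ with a common base point, one for each generator, with the following properties.*

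*(i) If $\omega=1$, then $\gamma_\omega$ is null-homotopic in $U$.*

*(ii) If $\omega\ne1$, then $\gamma_\omega$ is not null-homotopic in $W\setminus Z$.*

*Moreover, $W\cap Z\ne\emptyset$.*

**Proof.** Take a finite connected simplicial complex of dimension two with fundamental group $\mathcal G$. It embeds in $\mathbb R^5$ by general position, and hence in the unit sphere of $\mathbb R^6$. Let $Y$ be its image. An embedded finite complex is a retract of some open neighborhood $N_Y\subset\mathbb R^6$ [26, Appendix].

Let $\mathbb B$ be the closed unit ball. Every point of $\operatorname{conv}Y$ with norm $1$ belongs to $Y$, because the ball is strictly convex. By compactness, there is $\delta\in(0,1)$ such that

$$\{w\in\operatorname{conv}Y+\delta\mathbb B:\|w\|>1-\delta\}\subset N_Y.$$

Choose rational polytopes with

$$\operatorname{conv}Y\subset\operatorname{int}W,\qquad W\subset\operatorname{conv}Y+\delta\mathbb B,\qquad(1-\delta)\mathbb B\subset Z\subset\operatorname{int}\mathbb B.$$

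Then $Y\subset(\operatorname{int}W)\setminus Z$ and $W\setminus Z\subset N_Y$. Put $U=Y+\delta'\mathbb B$, with $\delta'>0$ so small that $U\subset(\operatorname{int}W)\setminus Z$.

Represent the generators by loops in $Y$. Approximate them uniformly, within $\delta'$, by rational polygonal loops with a common base point. The straight-line homotopy deforms $\gamma_\omega$, inside $U$, into the loop in $Y$ that represents $\omega$. This proves (i). If $\gamma_\omega$ is null-homotopic in $W\setminus Z$, then so is that loop, and the retraction shows that $\omega=1$. This proves (ii).

Finally, if $W\cap Z$ were empty, then $W\setminus Z$ would be convex. By (ii), $\mathcal G$ would be trivial. $\square$

Write $Z=\{w:Fw\le h\}$ with rational $F$ and $h$. Fix a rational $r>0$ such that

$$\varphi(w)=\tfrac r2\|\max\{Fw-h,0\}\|^2$$

is at least $1$ on $U$. This function is convex, continuously differentiable, and piecewise quadratic, and its zero set is $Z$. None of these objects depends on $\omega$. The word enters only through the following construction.

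**Algorithm 1** (To construct the polytope $P_\omega$)

- **Step 1.** List the vertices $a_1,\dots,a_k$ of $\gamma_\omega$ in cyclic order, repeating a vertex if necessary so that $k\ge3$.
- **Step 2.** Translate the points $(i,i^2)$, $i=1,\dots,k$, so that their mean is $0$. Call them $e_1,\dots,e_k$. They are the vertices, in cyclic order, of a polygon $\Delta$ with $0\in\operatorname{int}\Delta$.
- **Step 3.** Compute the facet inequalities of
$$P_\omega=\operatorname{conv}\big(\{(e_i,a_i):i=1,\dots,k\}\cup(\{0\}\times W)\big)\subset\mathbb R^2\times\mathbb R^6.$$

The polytope $P_\omega$ is rational and full-dimensional, and it projects onto $\Delta$. Denote its fiber over $e\in\Delta$ by $P_\omega(e)$.

**Lemma 13.** *If $\omega\ne1$, every continuous map $\sigma$ on $\Delta$ with $\sigma(e)\in P_\omega(e)$ takes a value in $Z$. If $\omega=1$, some such map takes all its values in $U$.*

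**Proof.** The face of $P_\omega$ over the edge $[e_i,e_{i+1}]$, with indices taken cyclically, is the segment from $(e_i,a_i)$ to $(e_{i+1},a_{i+1})$. So for $e\in\partial\Delta$, the fiber is a single point $\gamma(e)$, and $\gamma$ parametrizes $\gamma_\omega$. All fibers are contained in $W$. A map $\sigma$ that avoids $Z$ is therefore a null-homotopy of $\gamma_\omega$ in $W\setminus Z$. By Lemma 12(ii), this is impossible if $\omega\ne1$.

Let $\omega=1$. By Lemma 12(i), $\gamma$ extends to a continuous map $\hat\gamma:\Delta\to U$. For $e\in\partial\Delta$, $t\in[0,1]$, and a small $\tau>0$, define

$$\sigma(te)=\begin{cases}\hat\gamma(te/\tau),&t\le\tau,\\ \gamma(e),&t\ge\tau.\end{cases}$$

This map is continuous and takes values in $U$. By convexity, $P_\omega(te)$ contains $t\gamma(e)+(1-t)W$. This set contains $\gamma(e)$. For $t\le\tau$ and $\tau$ small, it also contains $U$, because $U$ is a compact subset of $\operatorname{int}W$. Hence $\sigma(te)\in P_\omega(te)$. $\square$

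**Theorem 3.** *Stability is undecidable for each of the following two families. Both have rational data and two leader variables, and both satisfy SA1–SA3.*

*(a) The follower has six variables, $P=P_\omega$, $f_l=0$, and $f_u=\varphi(w)$.*

*(b) The follower has eight variables $w=(w',w'')\in\mathbb R^2\times\mathbb R^6$, $P=[-1,1]^2\times P_\omega$, $f_l=v^Tw'$, and $f_u=\varphi(w'')$. Here the follower's feasible set does not depend on $v$, and the response is unique for all $v$ outside finitely many lines.*

*In both families, $\theta_o=0$. Moreover, $\theta_s=0$ if $\omega\ne1$, and $\theta_s\ge1$ if $\omega=1$.*

**Proof.** In (a), we have $S(0)=W$, which meets $Z$, so $\theta_o=0$. The selections are exactly the maps of Lemma 13, and the values of $\theta_s$ follow.

In (b), we have $S(0)=P_\omega$, so again $\theta_o=0$. If $v$ is not orthogonal to an edge of $\Delta$, then $v^Tw'$ has a unique minimizing vertex in $\Delta$. The fiber over that vertex is a single point, so the response is unique. Furthermore,

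$$\{0\}\times\Delta\subset\Gamma\subset[-1,1]^2\times\Delta,\qquad\Sigma(v,p)=\{p\}\times P_\omega(p).$$

Every selection restricts at $v=0$ to a map as in Lemma 13. Conversely, every such map defines a selection that does not depend on $v$. So $\theta_s$ is the same as in (a).

Algorithm 1 computes both problems from $\omega$. A test for stability would therefore solve the word problem of $\mathcal G$. $\square$

The next corollary collects the consequences. Its last part shows that the obstruction is not specific to the Fischer–Burmeister function.

**Corollary 3.** *The following statements hold already for family (a).*

*(i) No algorithm approximates $\theta_s$ with error less than $1/2$.*

*(ii) The stable problems are not recursively enumerable. Hence every sufficient condition for stability that can be confirmed by a finite computation, with or without a certificate, misses infinitely many stable problems.*

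*(iii) For unstable problems, no computable function of the input bounds the number of redundant inequalities needed to obtain $\theta_D(0+)>\theta_o$.*

*(iv) Replace the objective by $0$ and impose the upper-level constraints $Fw\le h$. This gives a feasible bilevel problem with linear data. For any fixed $\varepsilon>0$, it is undecidable whether its smoothed problem is feasible for every description.*

*(v) It is undecidable whether the optimistic value is continuous under uniformly small perturbations of $f_l$ that are continuous on $P$ and convex in $w$.*

**Proof.** Part (i) follows from the gap in Theorem 3.

For (ii), the words equal to $1$ are recursively enumerable, so the remaining words are not. Adding finitely many problems to a recursively enumerable set keeps it recursively enumerable.

For (iii), fix a number of added inequalities. The existence of an enlargement of this size with $\theta_D(0+)>\theta_o$ is a first-order sentence over the reals, so it is decidable [22]. A computable bound would thus decide stability.

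For (iv), the smoothed response does not depend on $\varepsilon$, since $f_l=0$. By Lemma 2(i), it extends to a continuous map on $\Delta$ as in Lemma 13. If $\omega\ne1$, this map takes a value in $Z$. It does so over $\operatorname{int}\Delta$, because $\gamma$ avoids $Z$. If $\omega=1$, Theorem 2 gives a description with $\inf_{M_D(\varepsilon)}\varphi>0$, and then the smoothed problem is infeasible.

For (v), let $f$ be a perturbed objective, and suppose that $\omega\ne1$. The fibers $P_\omega(v)$ depend continuously on $v$. So for $\tau>0$, the minimizer of $f(v,w)+\tau\|w\|^2$ over $P_\omega(v)$ is continuous in $v$. By Lemma 13, it lies in $Z$ for some $v$. Letting $\tau\to0$ gives a feasible pair of the perturbed problem with $w\in Z$, so its value is $0$. If $\omega=1$, take $\sigma$ with values in $U$ from Lemma 13. The perturbation $\tau\|w-\sigma(v)\|^2$ then gives a value of at least $1$ for every $\tau>0$. $\square$

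Two leader variables is the smallest number for which undecidability occurs.

**Theorem 4.** *Let SA1–SA3 hold with $n_1=1$. Suppose that the data in (2) are rational and that $f_u$ is semialgebraic over $\mathbb Q$. Then stability is decidable.*

**Proof.** By Lemma 6, $y=\lim_{\mu\to0}J_\mu(\Lambda v-p)$ for $y=(v,p)\in\Gamma$. So $z=\Lambda v-p$ is injective on $\Gamma$ for all large $\Lambda$, and a suitable integer $\Lambda$ can be found by quantifier elimination. The set $\Gamma$ is connected, since it is the closure of the graph of an upper semicontinuous interval-valued map on an interval. Thus $z$ identifies $\Gamma$ with a compact interval. Problem (1) is unstable exactly when the semialgebraic set

$$\mathcal U=\{(z,w):w\in\Sigma(z),\ f_u(v(z),w)>\theta_o\}$$

contains the graph of a continuous function on this interval.

By Hardt's theorem [22], there is a subdivision $z_0<\dots<z_k$ of the interval such that, over each $(z_{i-1},z_i)$, the set $\mathcal U$ is a product by a fiber-preserving semialgebraic homeomorphism. These data exist over the real algebraic numbers. They can be found by enumeration, since the validity of a candidate is a first-order sentence.

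We claim that the required function exists if and only if there are points $x_i\in\mathcal U$ over $z_i$, and connected components $\mathcal U_i$ of the part of $\mathcal U$ over $(z_{i-1},z_i)$, such that $x_{i-1},x_i\in\operatorname{cl}\mathcal U_i$ for all $i$. Necessity is clear.

For sufficiency, write $x_i=(z_i,w_i)$. The set $\mathcal U$ is open in the graph of $\Sigma$, and $\Sigma$ is continuous with convex values. So $x_i$ has a neighborhood in $\mathcal U$ that has convex fibers and contains the local function $z\mapsto\operatorname{proj}_{\Sigma(z)}w_i$. The part of this neighborhood on either side of $z_i$ is connected, so it lies in $\mathcal U_i$ or $\mathcal U_{i+1}$, respectively. Each $\mathcal U_i$ is the product of an interval and a path-connected set. Hence the local functions at its two ends can be joined inside it. This proves the claim.

Connected components of semialgebraic sets are computable [22], so the condition in the claim is decidable. $\square$

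## 4. Test Problems and Comparisons

The following problems illustrate the results. Table 1 compares their values, and $D$ denotes the description displayed.

**Test Problem 1.** Let $-1\le v,w_1,w_2\le1$, $f_l=vw_1$, and $f_u=v^2+w_1^2+(w_2-\frac12)^2$.

The unique solution is $(0,0,\frac12)$. The leader controls $w_1$, but $\Sigma(0,0)=\{0\}\times[-1,1]$, so the problem is unstable by Corollary 2. The selection $\sigma(v,p)=(p,-1)$ attains $\theta_s=9/4$.

The displayed description gives $w_2=0$ and the value $1/4$ for every $\varepsilon$. Adding the inequality $w_2\le2$, which is never active, gives $w_2=(2-\sqrt7)/3$ and the value $(29-4\sqrt7)/36\approx0.51$. By Theorem 2, every number in $(0,9/4)$ is the limit for some enlargement.

**Test Problem 2.** Let $v,w\in[-1,1]^k$, $f_l=0$, and $f_u=\|w-v\|^2$.

The response is never unique, and each single solution is avoided by some selection. Nevertheless, Brouwer's fixed point theorem shows that every selection passes through a solution. The problem is stable, although $\theta_p>\theta_o$.

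**Test Problem 3.** Let $-1\le v\le1$, $0\le w\le1$, $f_l=w^2/2$, and $f_u=v^2+w$.

Equation (5) reads $w^2=\mu(1-2w)/(1-w)$, so $\theta_D(\varepsilon)\sim\sqrt{\varepsilon/2}$. The order $\sqrt\varepsilon$ in Theorems 1 and 2 cannot be improved.

**Test Problem 4** (Test Problem 15 in [3]). Let $f_u=-8v_1-4v_2+4w_1-40w_2-4w_3$ and $f_l=w_1+w_2+2w_3$. The constraints are $v,w\ge0$ and

$$-w_1+w_2+w_3\le1,\quad2v_1-w_1+2w_2-0.5w_3\le1,\quad2v_2+2w_1-w_2-0.5w_3\le1.$$

We take the optimal solution $v^*=(0,0.9)$, $w^*=(0,0.6,0.4)$ from [3]. At $v^*$, the constraints imply $0.4+2w_1\le w_3\le0.4-2w_1$, and hence $P(v^*)=\{w^*\}$. Slater's condition fails at the solution. Since $C=0$, every selection still passes through it, and Theorem 2 gives convergence for every description.

**Table 1.** Comparison of the optimistic, smoothed, selection, and pessimistic values.

| Problem | $\theta_o$ | $\theta_D(0+)$ | $\theta_s$ | $\theta_p$ | Stable |
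|---|---|---|---|---|---|
| 1 | $0$ | $1/4$ | $9/4$ | $13/4$ | No |
| 2 | $0$ | $0$ | $0$ | $k$ | Yes |
| 3 | $0$ | $0$ | $0$ | $0$ | Yes |
| 4 | $-29.2$ | $-29.2$ | $-29.2$ | $-29.2$ | Yes |

## 5. Conclusions

For a convex quadratic follower over a full-dimensional polytope, we have determined the possible limits of the Fischer–Burmeister smoothed optimal values. They form an interval with endpoints $\theta_o$ and $\theta_s$. The smoothed values converge to the optimistic value regardless of the description exactly when no selection avoids the solution set, and the error is then $O(\sqrt\varepsilon)$.

For rational semialgebraic data, this property is decidable when the solutions are finite in number, when the leader's objective is quasiconcave in $w$, or when there is one leader variable. It is undecidable with two leader variables, a linear follower, and a convex leader's objective.

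The undecidability carries over to every class of problems that contains our families. The formula for $\theta_s$ is proved only for followers of the form (2), and finding its counterpart for general convex followers remains open.
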